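# Soft Margins vs Margin Rigidity

Claude

*Autonomous unpublished manuscript*

A large margin classifier can disregard a few entries of a sign matrix in two ways. It can erase them, as soft margin algorithms do. Or it can flip their signs and then meet the margin on every entry, as in the *mc-rigidity* of Linial and Shraibman. We ask whether these relaxations are equivalent, and show that they are not. Erasing a small constant fraction of the entries of the $k$-bit majority matrix brings its margin complexity down to $O(\sqrt k)$, while flipping as many leaves it at $\Omega(k/\log^2k)$. Up to the logarithms, this meets a general quadratic upper bound.

The separation comes from a new relation between learning and communication. Under every product distribution, a sign matrix of margin complexity $g$ has a bounded-error protocol of cost $O(g\log^2g)$. The classical bound is $O(g^2)$, and for partial matrices that bound is optimal. Our protocol rests on a local limit theorem for inner products of independent random vectors.

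## 1. Introduction

A sign matrix can be read as a concept class or as a communication problem, and its margin matters in both readings. Linial and Shraibman [12] proved that margin and discrepancy agree to within a factor of 8. They also introduced mc-rigidity, as the complexity measure that goes with soft margin algorithms. We examine that identification.

For a real matrix $B$, let $\gamma_2(B)$ be the least value of $\max_i\|x_i\|\cdot\max_j\|y_j\|$ over all factorizations $b_{ij}=\langle x_i,y_j\rangle$. The *margin complexity* of an $m\times n$ sign matrix $A$ is
$$\mathrm{mc}(A)=\min\{\gamma_2(B): a_{ij}b_{ij}\ge1\text{ for all }i,j\}.$$
Its *mc-rigidity* $\mathrm{mc}_r(A,l)$ is the least margin complexity of a sign matrix that differs from $A$ in at most $l$ entries. A soft margin classifier has more freedom, since its exceptional points may lie arbitrarily close to the hyperplane. The corresponding measure is
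$$\mathrm{mc}_s(A,l)=\min\{\gamma_2(B): a_{ij}b_{ij}\ge1\text{ for all but at most }l\text{ entries}\}.$$
It is a relative of the probabilistic margin complexity of Kamath, Montasser and Srebro [7].

*How much larger than $\mathrm{mc}_s$ can $\mathrm{mc}_r$ be?* Random hyperplane rounding gives a first answer (see Section 2, and compare [19, Remark 2.2]).

**Observation 1.1.** *For every $m\times n$ sign matrix $A$ and $0<\beta<1$,*
$$\mathrm{mc}_s(A,l)\le \mathrm{mc}_r(A,l),\qquad \mathrm{mc}_r(A,l+\beta mn)\le O\big(1+\mathrm{mc}_s(A,l)^2\log(1/\beta)\big).$$

We prove that the exponent 2 is best possible. For odd $k$ and $n=2^k$, let $M_k$ be the $n\times n$ matrix with entries $\operatorname{sign}\langle x,y\rangle$, where $x,y\in\{\pm1\}^k$.

**Theorem 5.1.** *There are constants $c,\rho_0>0$ such that, for all large odd $k$ and all $0<\rho\le\rho_0$,*
$$\frac{ck}{\log^2k}\le \mathrm{mc}_r(M_k,\rho n^2)\le k,$$
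$$c\min\Big\{\frac{k}{\log^2k},\ \frac1\rho\sqrt{\frac{k}{\log k}}\Big\}\le \mathrm{mc}_s(M_k,\rho n^2)\le\min\Big\{k,\ \frac{2\sqrt k}{\rho}\Big\}.$$

The proof goes through communication complexity. Let $D^\mu_\epsilon(A)$ be the least cost of a deterministic protocol for $A$ whose error under the distribution $\mu$ is at most $\epsilon$. Two earlier results are relevant.

**Claim 1.2 (see [9, 12]).** *For every $A$, $\mu$ and $0<\epsilon\le 1/2$, we have $D^\mu_\epsilon(A)\le O(\mathrm{mc}(A)^2\log(1/\epsilon))$.*

The *Gap Hamming* problem is the partial matrix formed by the entries of $M_k$ with $|\langle x,y\rangle|\ge2\sqrt k$.

**Theorem 1.3 (Chakrabarti and Regev [5, Theorem 2.7]).** *There is a constant $0<\epsilon_0<1$ such that every deterministic protocol that errs on at most $\epsilon_0n^2$ entries of Gap Hamming has cost $\Omega(k)$.*

Together they give $\mathrm{mc}_r(M_k,\epsilon_0n^2/2)\ge\Omega(\sqrt k)$, the best earlier bound that we know. No argument that also applies to partial matrices can do better. Gap Hamming shows, moreover, that Claim 1.2 is tight for partial matrices, even under the uniform distribution. Our main theorem says that total matrices behave differently.

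**Theorem 4.1.** *Let $\mu$ be a product distribution on the entries of a sign matrix $A$. Suppose that $\gamma_2(B)\le g$, where $g\ge2$, and that $\mu\{(i,j):a_{ij}b_{ij}<1\}\le\rho$. Then, for $0<\epsilon\le1/2$,*
$$D^\mu_{\rho+\epsilon}(A)\le\epsilon^{-O(1)}\big(g\log^2g+\rho^2g^2\log g\big).$$

With $\rho=0$, the cost is nearly linear in $\mathrm{mc}(A)$, and hence in the inverse of discrepancy. For small $\rho$ and $\epsilon$, both $g$ and $\rho^2g^2$ are needed in the bound.

The closest earlier result with a linear dependence is due to Lovett [13], who finds a nearly monochromatic rectangle of measure $2^{-O(\mathrm{mc}(A))}$. Such rectangles do not by themselves give a protocol of comparable cost, since Gap Hamming has them too [5]. Blondal, Hatami, Hatami, Lalov and Tretiak [4] showed, in a different regime, that a partial matrix of constant margin need not have a completion of constant margin. Wunderlich [19] recently placed the mc-rigidity of the Sylvester–Hadamard matrix, at a small constant fraction of flips, between $2^{\Omega(\log^{1/4}n)}$ and $n^{o(1)}$. This refutes Conjecture 6.1 of [12], but estimates on that scale do not distinguish $\mathrm{mc}_r$ from $\mathrm{mc}_s$.

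Here is the idea of the protocol. Alice and Bob hold unit vectors. After $T$ bits, the unknown part of their inner product may still have standard deviation $T^{-1/2}$, which is the source of the square in Claim 1.2. We show that its distribution can nevertheless be made close to Gaussian on intervals as short as about $1/T$. A distribution that is smooth at the scale of the margin cannot have an empty interval of that length in its bulk. So nearly all of it lies on one side of zero.

Section 2 collects the tools. Section 3 proves the local limit theorem, and Section 4 builds the protocol. Section 5 returns to mc-rigidity, and Section 6 lists some questions.

## 2. Background and notation

**Basic notation.** Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

- $\|\cdot\|$ is the Euclidean norm of the entries of a vector, matrix or tensor.
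- $\langle z,w\rangle=\sum z_iw_i$, with no conjugation for complex vectors.
- $\nabla^df$ is the tensor of $d$th partial derivatives of $f$.
- $H$ is Shannon entropy, and $H(p)$ is the binary entropy function.
- The random vectors $x,y$ take finitely many values in $\mathbb R^k$, where $k\ge3$.
- $G,G'\in\mathbb R^k$ and $\xi\in\mathbb R$ are standard Gaussians, independent of each other and of everything else.

**Gaussian analysis.** If $f$ has polynomial growth and $t>0$, then $\bar f(u)=\mathbb Ef(u+G/\sqrt t)$ extends to an entire function. Parseval's identity for the Hermite expansion reads
$$\mathbb E f(u+G/\sqrt t)^2=\sum_{d\ge0}\frac{\|\nabla^d\bar f(u)\|^2}{t^d\,d!}.\tag{2.1}$$
Let $\gamma$ be a Gaussian measure with covariance $\preceq vI$. The Poincaré inequality states that $\operatorname{Var}_\gamma f\le v\,\mathbb E_\gamma\|\nabla f\|^2$. The logarithmic Sobolev inequality states that $\mathbb E\log L(\theta)\le\frac v2\mathbb E\|\nabla\log L(\theta)\|^2$ when $\theta$ has density $L$ with respect to $\gamma$. See [2].

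**Cheeger's inequality** [17]. Let $(x,x')$ be a step of a stationary reversible finite Markov chain. If $\Pr(x'\notin S\mid x\in S)\ge\phi$ whenever $0<\Pr(x\in S)\le1/2$, then $\mathbb E(f(x)-f(x'))^2\ge\phi^2\operatorname{Var}f(x)$ for every real $f$.

**Selberg's functions** [18]. For every bounded interval $I$ and $s_0>0$ there are continuous integrable functions $h_-\le\mathbf 1_I\le h_+$ with $\int|h_\pm-\mathbf 1_I|\le C/s_0$ and with Fourier transforms supported in $[-s_0,s_0]$.

**Von Neumann entropy** [14]. The entropy $\mathsf S(\varrho)=-\operatorname{tr}\varrho\log\varrho$ is subadditive. It is at most the Shannon entropy of the diagonal of $\varrho$ in any orthonormal basis. For states $\varrho_a$ with probabilities $p_a$, the *Holevo quantity* is $\mathsf S(\sum p_a\varrho_a)-\sum p_a\mathsf S(\varrho_a)$. It does not increase under partial trace, and it bounds the mutual information between $a$ and the outcome of any measurement of $\varrho_a$. All our protocols are classical.

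**Rounding.** The following lemma is standard.

**Lemma 2.1.** *Let $\mu$ be any distribution, and suppose that $\gamma_2(B)\le g$ and $\mu\{a_{ij}b_{ij}<1\}\le\rho$. For every integer $k\ge2\pi^2g^2\log(1/\beta)$ there are $x_i,y_j\in\{\pm1\}^k$ with*
$$\mu\{a_{ij}\langle x_i,y_j\rangle<k/(\pi g)\}\le\rho+\beta.$$

**Proof.** By adding two coordinates, write $b_{ij}/g=\langle u_i,v_j\rangle$ with unit vectors. Let $x_i,y_j$ record the sides of $k$ random hyperplanes on which $u_i,v_j$ lie. If $a_{ij}b_{ij}\ge1$, then $a_{ij}\langle x_i,y_j\rangle$ is a sum of $k$ independent signs, each of mean at least $\frac2\pi\arcsin\frac1g\ge\frac2{\pi g}$. By Hoeffding's inequality it is below $k/(\pi g)$ with probability at most $\beta$. Now average over $\mu$. □

For odd $k$ the matrix $(\operatorname{sign}\langle x_i,y_j\rangle)$ has margin complexity at most $k$. This proves the second part of Observation 1.1, and the first part is immediate.

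## 3. Inner products of stable vectors are locally Gaussian

**Stable vectors.** Let $\zeta\in\mathbb C^k$ have density $\pi^{-k}e^{-\|z\|^2}$. Consider the Hilbert space of square-integrable entire functions, with inner product $(F,F')=\mathbb E\,\overline{F(\zeta)}F'(\zeta)$. The *coherent states* $\psi_u(z)=e^{\langle u,z\rangle-\|u\|^2/2}$, for $u\in\mathbb R^k$, are linearly independent unit vectors, and
$$(\psi_u,F)=e^{-\|u\|^2/2}F(u),\qquad \|F\psi_u\|^2=\mathbb E|F(u+\zeta)|^2.\tag{3.1}$$
For a random vector $x$, put $\mathcal E(x)=\mathsf S(\mathbb E\,\psi_x\psi_x^*)$. This is also the entropy of the matrix $(\sqrt{p_up_v}\,e^{-\|u-v\|^2/2})$, where $p_u=\Pr(x=u)$. It therefore depends only on the probabilities of the values of $x$ and the distances between them. Such kernel entropies are studied in [1].

We call $x$ *stable* if, for every set $S$ with $0<p=\Pr(x\in S)<1$,
$$\mathcal E(x)-p\,\mathcal E(x\mid x\in S)-(1-p)\,\mathcal E(x\mid x\notin S)<H(p)/2.\tag{3.2}$$
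Stability is invariant under translation.

**Theorem 3.1.** *Let $0<\delta\le c$. Let $x,y$ be independent stable vectors with mean zero and covariances $\Sigma,\Sigma'$. Suppose that $\sigma=\|\Sigma\|\ge2$ and $\|\Sigma-\Sigma'\|\le\delta^2\sigma$. Then, for every real random variable of the form $N=f(x)+f'(y)$ and every bounded interval $I$ of length $|I|\ge\delta^{-7}\log k$,*
$$\big|\Pr(N+\langle x,y\rangle\in I)-\Pr(N+\sigma\xi\in I)\big|\le C\sqrt\delta\,|I|/\sigma.$$

The proof has three steps. Stability implies two Poincaré inequalities. These show that a noisy copy of $x$ is close to Gaussian. Finally, we remove the noise by making it complex and using subharmonicity.

### 3.1. Two Poincaré inequalities

**Lemma 3.2.** *There is a constant $C_0\ge1$ with the following property. If $x$ is stable and $f$ is entire and real on $\mathbb R^k$, then*
$$\operatorname{Var}f(x)\le C_0\sum_{d\ge1}\frac{\mathbb E\|\nabla^df(x)\|^2}{d!}.\tag{3.3}$$
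*If $f$ is a polynomial of degree at most $j$, where $j\ge2$, then the term $d=j$ may be omitted.*

**Proof.** Assume that the sum is finite. Let $F=0$ for the first assertion and $F=\nabla f/j$ for the second, and put
$$b(z,u)=\tfrac12\big(f(z)+f(u)-\langle z-u,F(z)-F(u)\rangle\big).$$
Let $f_d$ be the homogeneous part of degree $d$ of $f(u+\cdot)$. In the two cases, $b(u+\zeta,u)-f(u)$ equals
$$\frac12\sum_{d\ge1}f_d(\zeta)\qquad\text{and}\qquad\frac12\Big(f_1(\zeta)+\sum_{d=2}^j(1-d/j)f_d(\zeta)\Big).$$
The variables $f_d(\zeta)$ are orthogonal, with $\mathbb E|f_d(\zeta)|^2=\|\nabla^df(u)\|^2/d!$. It therefore suffices to bound $\operatorname{Var}f(x)$ by a constant times $\mathbb E|b(x+\zeta,x)-f(x)|^2$.

Consider the span of the $\psi_u$ with $u$ in the support of $x$. Define an operator $\mathcal O$ on it by letting $\mathcal O\psi_u$ be the orthogonal projection of $b(\cdot,u)\psi_u$ onto the span. By (3.1), $(\psi_v,\mathcal O\psi_u)=b(v,u)(\psi_v,\psi_u)$. This is real and symmetric in $u,v$, so $\mathcal O$ is self-adjoint. Let $\omega$ be the outcome of measuring $\mathcal O$ in the state $\psi_x$. By (3.1) again,
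$$\mathbb E(\omega-f(x))^2=\mathbb E\|(\mathcal O-f(x))\psi_x\|^2\le\mathbb E|b(x+\zeta,x)-f(x)|^2.$$

Draw $x'$ from the conditional law of $x$ given $\omega$. Then $(x,x')$ is a step of a reversible chain. Let $0<p=\Pr(x\in S)\le1/2$ and $\alpha=2\Pr(x'\notin S\mid x\in S)$. The guess $\mathbf 1_S(x')$ for $\mathbf 1_S(x)$ is wrong with probability $\alpha p$. Fano's inequality, Holevo's bound and (3.2) give
$$H(\alpha p)\ge H(\mathbf 1_S(x)\mid\omega)>H(p)/2.$$
On the other hand, if $\alpha\le1$, then
$$H(\alpha p)\le\alpha p\log\frac e{\alpha p}\le\Big(\alpha+2\alpha\log\frac e\alpha\Big)H(p).$$
Hence $\alpha\ge c$. By Cheeger's inequality,
$$c\operatorname{Var}f(x)\le\mathbb E(f(x)-f(x'))^2=2\,\mathbb E\operatorname{Var}(f(x)\mid\omega)\le2\,\mathbb E(f(x)-\omega)^2.\qquad\square$$

Linear functions show that the covariance of a stable vector is $\preceq C_0I$. Put $C_1=4C_0$, so that
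$$C_0\sum_{d\ge1}\frac{C_1^{-d}}{d!}\le\frac12.\tag{3.4}$$

### 3.2. Stable vectors under noise

In this subsection $x$ is stable, with mean zero and covariance $\Sigma$, and $\sigma=\|\Sigma\|$. Let $K(z)=\log\mathbb Ee^{\langle z,x\rangle}$, and let $\kappa_j=\nabla^jK(0)$ be the cumulant tensors.

For a symmetric tensor $T$ of order $j$, the *Appell polynomial* $p_T$ is the unique polynomial with $\nabla^jp_T=T$ and $\mathbb E\nabla^dp_T(x)=0$ for $0\le d<j$. Its partial derivatives are the Appell polynomials of the slices of $T$. For $T=z^{\otimes j}$, it is the part of degree $j$ in $z$ of $e^{\langle z,x\rangle-K(z)}$. Since $\mathbb E\,x_ie^{\langle z,x\rangle-K(z)}=\partial_iK(z)$, linearity gives
$$\mathbb E\,x_i\,p_T(x)=\langle\kappa_{j+1}(i,\cdot),T\rangle/j!.\tag{3.5}$$
Here $x_i$ is the $i$th coordinate of $x$. Appell polynomials and cumulants also appear in recent work on Poincaré constants of log-concave measures [3, 11].

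**Lemma 3.3.** *For $j\ge1$, we have $\|\kappa_{j+1}\|^2\le(j+1)\,j!^2\,C_1^{j-1}\sigma^2$.*

**Proof.** Choose coordinates in which $\Sigma$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_k$. We claim that
$$\mathbb Ep_T(x)^2\le C_1^{j-1}\|T\|_\Sigma^2,\qquad\text{where }\|T\|_\Sigma^2=\sum\lambda_{i_j}T_{i_1\dots i_j}^2.$$
For $j=1$ this is an equality. For $j\ge2$, induction gives $\mathbb E\|\nabla^dp_T\|^2\le C_1^{j-d-1}\|T\|_\Sigma^2$ for $1\le d<j$. The second assertion of Lemma 3.2 and (3.4) now prove the claim.

Fix $i$. Let $T$ be the slice $\kappa_{j+1}(i,\cdot)$, with every entry that has an index smaller than $i$ replaced by zero. Then $\|T\|_\Sigma^2\le\lambda_i\|T\|^2$. By (3.5) and Cauchy–Schwarz,
$$\|T\|^2/j!=\mathbb E\,x_i\,p_T(x)\le\lambda_iC_1^{(j-1)/2}\|T\|.$$
Thus $\|T\|^2\le j!^2C_1^{j-1}\lambda_i^2$. Sum over $i$, and note that the smallest index of an entry of $\kappa_{j+1}$ occupies one of $j+1$ positions. □

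Let $\theta=x+G/\sqrt t$ and $\hat x(\theta)=\mathbb E(x\mid\theta)$. Schramm and Wein [16] bounded the performance of low-degree estimators in terms of cumulants. Inequality (3.3) lets us do the same for $\hat x$.

**Lemma 3.4.** *If $\sigma\ge1$ and $0<t\le c/\log k$, then $\mathbb E\|\hat x(\theta)\|^2\le t\sigma^2(1+C\sqrt t)$.*

**Proof.** Put $q=\mathbb E\|\hat x(\theta)\|^2$ and $f(u)=\mathbb E\,\hat x(u+G/\sqrt t)$. Then $q=\mathbb E\langle x,f(x)\rangle$, and (2.1) gives
$$\sum_{d\ge0}\frac{\mathbb E\|\nabla^df(x)\|^2}{t^d\,d!}=q.\tag{3.6}$$
Let $J=\lceil\log k\rceil$ and $T_j=\mathbb E\nabla^jf(x)$. Put $r=f-\sum_{j=0}^Jp_{T_j}$, taking Appell polynomials coordinate by coordinate, and put $R_d=\mathbb E\|\nabla^dr(x)\|^2$.

For $d\le J$ the tensor $\nabla^dr(x)$ has mean zero, so (3.3) gives $R_d\le C_0\sum_{n>d}R_n/(n-d)!$. For $n>J$, (3.6) gives $R_n\le t^nn!\,q$. Insert these bounds into $U=\sum_{d\le J}C_1^dR_d$. By (3.4), the terms with $n\le J$ contribute at most $U/2$. Hence
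$$R_0\le U\le2C_0\,q\,(J+1)\sum_{n>J}(C_1n)^Jt^n\le q\,(CJt)^{J+1}\le Cqt^2/k.$$
We used $n^J\le J^Je^n$, and then chose $c$ so that $CJt\le e^{-2}$. Since $\mathbb E\|x\|^2\le C_0k$, it follows that $|\mathbb E\langle x,r(x)\rangle|\le Ct\sqrt q$.

By (3.5), Cauchy–Schwarz and (3.6),
$$q\le\sum_{j=1}^J\frac{\langle\kappa_{j+1},T_j\rangle}{j!}+Ct\sqrt q\le\sqrt q\,\Big(\sum_{j=1}^J\frac{t^j\|\kappa_{j+1}\|^2}{j!}\Big)^{1/2}+Ct\sqrt q.$$
In the last sum, the term $j=1$ is $t\sigma^2$. By Lemma 3.3 the other terms add up to at most $\sigma^2\sum_{j=2}^J(j+1)!\,C_1^{j-1}t^j\le Ct^2\sigma^2$. The lemma follows because $\sigma\ge1$. □

For $Q\succeq0$, let $\Gamma_{Q,t}$ be the Gaussian measure on $\mathbb C^k$ whose real and imaginary parts are independent and centred, with covariances $Q+I/t$ and $I/t$.

**Lemma 3.5.** *In the setting of Lemma 3.4, let $0\preceq Q\preceq C_0I$ and $\|Q-\Sigma\|\le\eta\sigma$. There are a real function $\ell$ and a number $0\le\Delta\le Ct^2\sigma^2(\sqrt t+\eta^2)$ such that*

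*(1) $\mathbb E\ell(x)\le\Delta$ and $\operatorname{Var}\ell(x)\le C_0t\Delta$;*

*(2) $\mathbb E\,|F(x)|^2e^{-\ell(x)}\le\int|F|^2\,d\Gamma_{Q,t}$ for every entire $F$.*

**Proof.** Let $L$ be the density of $\theta$ with respect to the centred Gaussian of covariance $Q+I/t$. The function $\log L$ has at most quadratic growth. Put
$$\ell(u)=\mathbb E\log L(u+G/\sqrt t),\qquad\Delta=t^{-1}\,\mathbb E\|\nabla\log L(\theta)\|^2.$$
Differentiation gives $\nabla\log L(\theta)=t(\hat x(\theta)-D_Q\theta)$, where $D_Q=I-(I+tQ)^{-1}$. The vector $D_\Sigma\theta$ is the orthogonal projection of $x$, and so of $\hat x(\theta)$, onto the linear functions of $\theta$. By Lemma 3.4,
$$\mathbb E\|\hat x(\theta)-D_\Sigma\theta\|^2=\mathbb E\|\hat x(\theta)\|^2-\operatorname{tr}\big(t\Sigma^2(I+t\Sigma)^{-1}\big)\le Ct^{3/2}\sigma^2.$$
Also $D_\Sigma-D_Q=t(I+tQ)^{-1}(\Sigma-Q)(I+t\Sigma)^{-1}$, and $\theta$ has covariance $\preceq2I/t$. Thus $\mathbb E\|(D_\Sigma-D_Q)\theta\|^2\le2t\eta^2\sigma^2$. These two estimates give the bound on $\Delta$.

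Since $Q+I/t\preceq2I/t$, the logarithmic Sobolev inequality gives $\mathbb E\ell(x)\le\Delta$. By (3.3), (2.1) and the Gaussian Poincaré inequality,
$$\operatorname{Var}\ell(x)\le C_0t\sum_{d\ge1}\frac{\mathbb E\|\nabla^d\ell(x)\|^2}{t^d\,d!}=C_0t\,\mathbb E\operatorname{Var}(\log L(\theta)\mid x)\le C_0t\Delta.$$

For (2), assume that the integral is finite, and let $w=(G+\mathrm iG')/\sqrt t$. The law of $w$ is invariant under multiplication by complex numbers of modulus one, and $\log|F|$ is subharmonic on complex lines. Hence $\log|F(u)|\le\mathbb E\log|F(u+w)|$. By Jensen's inequality,
$$|F(u)|^2e^{-\ell(u)}\le\mathbb E\,\frac{|F(u+w)|^2}{L(u+G/\sqrt t)}.$$
The average of the right-hand side over $u=x$ is exactly $\int|F|^2\,d\Gamma_{Q,t}$. □

### 3.3. Proof of Theorem 3.1

Lemma 3.5 reduces the theorem to a Gaussian computation.

**Lemma 3.6.** *Let $0<\delta\le c$, let $s\ne0$ be real, and put $t=|s|/\delta$. Let $0\preceq Q\preceq I/t$ and $V=s^2\|Q\|^2$. The integral operator on $L^2(\Gamma_{Q,t})$ with kernel*
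$$\mathcal K(z,w)=e^{\mathrm is\langle z,w\rangle}-e^{-V/2}$$
*has norm $\|\mathcal K\|_{\rm op}\le C\sqrt\delta\,e^{-V/3}$.*

**Proof.** Diagonalize $Q$. The operator $\mathcal T$ with kernel $e^{\mathrm is\langle z,w\rangle}$ is a tensor product, with one factor $\mathcal T_\lambda$ for each eigenvalue $\lambda$. We write $P$ for the projection onto constants, in any dimension.

Put $\beta=s^2\lambda^2\le\delta^2$ and $\alpha=4s^2(\lambda+1/t)/t\le8\delta^2$. Gaussian integration gives $(\mathcal T_\lambda1)(z)=e^{-s^2\lambda z^2/2}$, and
$$m_\lambda:=(1,\mathcal T_\lambda1)=(1+\beta)^{-1/2},\quad\|\mathcal T_\lambda1\|^2=(1+2\beta-\alpha\beta)^{-1/2},\quad\|\mathcal T_\lambda\|_{\rm HS}^2=(1-\alpha)^{-1}.$$
Consequently,
$$\|\mathcal T_\lambda1-m_\lambda\|^2\le(\alpha\beta+\beta^2)/2\le5\delta^2\beta,\qquad\|\mathcal T_\lambda-m_\lambda P\|_{\rm HS}\le4\delta.$$
The first bound also holds for the adjoint, since the kernel is symmetric. Writing $\mathcal T_\lambda$ in blocks with respect to $P$, we obtain
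$$\|\mathcal T_\lambda\|_{\rm op}\le m_\lambda+\frac{5\delta^2\beta}{m_\lambda-4\delta}\le m_\lambda e^{C\delta^2\beta}.$$
The second singular value of $\mathcal T_\lambda$ is at most $4\delta$.

Let $m=\prod m_\lambda=(1,\mathcal T1)$, and let $s_1\ge s_2$ be the two largest singular values of $\mathcal T$. The numbers $\beta$ sum to $V$, so
$$e^{-V/2}\le m\le s_1\le e^{-V/2+C\delta^2V},\qquad s_2\le5\delta s_1.$$
Let $\mathcal T'$ be the best rank-one approximation of $\mathcal T$, and let $m'=(1,\mathcal T'1)$. Then $|m-m'|\le s_2$, and
$$\|\mathcal T'-m'P\|_{\rm HS}^2=s_1^2-|m'|^2\le2s_1(s_1-m+s_2)\le Cs_1^2(\delta^2V+\delta).$$
Therefore
$$\|\mathcal T-e^{-V/2}P\|_{\rm op}\le2s_2+Cs_1\sqrt{\delta^2V+\delta}+Cs_1\delta^2V\le C\sqrt\delta\,e^{-V/3}.\qquad\square$$

We now prove the theorem. Let $s_0=\delta^6/\log k$ and $0<|s|\le s_0$. Put $t=|s|/\delta$, $V=s^2\sigma^2$ and $\Gamma=\Gamma_{\Sigma,t}$. Apply Lemma 3.5 to $x$ and to $y$, both times with $Q=\Sigma$ and $\eta=2\delta^2$. This is allowed because $\sigma/2\le\|\Sigma'\|\le2\sigma$. We obtain functions $\ell,\ell'$, and in both cases $\Delta\le C\sqrt\delta\,V\le V/20$. By Chebyshev's inequality,
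$$\Pr(\ell(x)>1+V/10)+\Pr(\ell'(y)>1+V/10)\le\frac{Ct}{1+V}.\tag{3.7}$$

We claim that, for all complex functions $\varphi,\varphi'$,
$$|\mathbb E\,\varphi(x)\varphi'(y)\mathcal K(x,y)|\le\|\mathcal K\|_{\rm op}\big(\mathbb E|\varphi(x)|^2e^{\ell(x)}\big)^{1/2}\big(\mathbb E|\varphi'(y)|^2e^{\ell'(y)}\big)^{1/2}.\tag{3.8}$$
To see this, let $F(z)=\mathbb E\,\varphi'(y)\mathcal K(z,y)$, and let $v$ be a unit vector in $L^2(\Gamma)$. The function $F_v(w)=\int v(z)\mathcal K(z,w)\,d\Gamma(z)$ is entire and has norm at most $\|\mathcal K\|_{\rm op}$. Cauchy–Schwarz and Lemma 3.5(2) give
$$\Big|\int vF\,d\Gamma\Big|=|\mathbb E\,\varphi'(y)F_v(y)|\le\|\mathcal K\|_{\rm op}\big(\mathbb E|\varphi'(y)|^2e^{\ell'(y)}\big)^{1/2}.$$
This bounds the norm of the entire function $F$. The same two inequalities, applied to $\mathbb E\,\varphi(x)F(x)$, prove (3.8).

Take $\varphi=e^{\mathrm isf}$ and $\varphi'=e^{\mathrm isf'}$, each set to zero on the corresponding event in (3.7). At real points $|\mathcal K|\le2$. Thus
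$$\big|\mathbb Ee^{\mathrm is(N+\langle x,y\rangle)}-\mathbb Ee^{\mathrm is(N+\sigma\xi)}\big|\le C\sqrt\delta\,e^{-V/3}e^{1+V/10}+\frac{Ct}{1+V}\le\frac{C\sqrt\delta}{1+s^2\sigma^2}.$$
Let $h$ be either of Selberg's functions for $I$ and $s_0$. Since $|I|\ge1/(\delta s_0)$, we have $\int|h-\mathbf 1_I|\le C\delta|I|$. Fourier inversion now gives
$$|\mathbb Eh(N+\langle x,y\rangle)-\mathbb Eh(N+\sigma\xi)|\le C\sqrt\delta\,|I|/\sigma.$$
The density of $N+\sigma\xi$ is at most $1/\sigma$, so $\mathbb Eh(N+\sigma\xi)$ is within $C\delta|I|/\sigma$ of $\Pr(N+\sigma\xi\in I)$. The theorem follows from $h_-\le\mathbf 1_I\le h_+$. □

## 4. Communication is nearly linear in margin complexity

**Theorem 4.1.** *Let $\mu$ be a product distribution on the entries of a sign matrix $A$. Suppose that $\gamma_2(B)\le g$, where $g\ge2$, and that $\mu\{(i,j):a_{ij}b_{ij}<1\}\le\rho$. Then, for $0<\epsilon\le1/2$,*
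$$D^\mu_{\rho+\epsilon}(A)\le\epsilon^{-O(1)}\big(g\log^2g+\rho^2g^2\log g\big).$$

The players will talk until their vectors satisfy the hypotheses of Theorem 3.1, or are already concentrated. To bound the cost we need two properties of $\mathcal E$.

**Lemma 4.2.** *(1) For jointly distributed $x,x'$, we have $\mathcal E(x)\le\mathcal E((x,x'))\le\mathcal E(x)+\mathcal E(x')$.*

*(2) If $x\in\mathbb R^d$ and $0<\nu\le1/2$, then $\mathcal E(x)\le\log(1/\nu)\operatorname{tr}\operatorname{Cov}(x)+2d\nu$.*

**Proof.** The number $\mathcal E(x)$ is the Holevo quantity of the pure states $\psi_x$, and $\psi_{(x,x')}=\psi_x\otimes\psi_{x'}$. This gives (1).

For (2) we may therefore assume that $d=1$ and $\mathbb Ex=0$. In the basis $z^n/\sqrt{n!}$, the diagonal of $\mathbb E\,\psi_x\psi_x^*$ is a mixture of Poisson laws, with mean $\mathbb Ex^2$. Its entropy is at most its cross-entropy with the geometric law $(1-\nu)\nu^n$, which is $\log(1/\nu)\,\mathbb Ex^2-\log(1-\nu)$. □

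The next lemma cuts recursively, as in expander decompositions [8]. Eldan [6] also splits a measure at low entropy cost, in order to control the covariances of the pieces. Here we need the pieces to be stable, and we need the two players' covariances to match.

**Lemma 4.3.** *Let $(i,j)$ have a product distribution, and let the vectors $x_i,y_j\in\mathbb R^k$ have squared norms at most $\tau$, where $\tau\ge1$. Let $0<\eta\le1/2$. There is a deterministic protocol tree, with an invertible matrix $W_R$ at each leaf $R$, that has the following properties.*

*(1) Given the leaf $R$, the vectors $x=W_Rx_i$ and $y=W_R^{-\mathsf T}y_j$ are independent and stable.*

*(2) Their covariances satisfy $\|\Sigma_R-\Sigma'_R\|\le2\eta\|\Sigma_R\|+\eta$.*

*(3) For the random leaf $R$, we have $\mathbb E\operatorname{tr}\Sigma_R\le2\tau$ and $H(R)\le C\eta^{-1}\tau\log(k/\eta)$.*

**Proof.** Discard rows and columns of probability zero. Every node is a rectangle, so the current vectors $x,y$ are independent given the node. Let $\Sigma,\Sigma'$ be their conditional covariances. Put $\nu=\eta/k$ and $\Lambda=\log(1/\nu)\ge1$, and define the potential
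$$\Psi=\mathcal E(x)+\mathcal E(y)+\frac{4\Lambda}\eta\operatorname{tr}(\Sigma+\Sigma').$$
Apply the following steps for as long as either is possible.

*Splitting.* If a set $S$ violates (3.2) for one of the vectors, its owner announces whether the vector lies in $S$. The expected value of $\operatorname{tr}(\Sigma+\Sigma')$ does not increase, and that of $\Psi$ drops by at least $H(p)/2$.

*Rescaling.* For a unit vector $v$, let $a=v^{\mathsf T}\Sigma v$ and $b=v^{\mathsf T}\Sigma'v$. If $b\ge(1+2\eta)a+\nu$, multiply the component of $x$ along $v$ by $\sqrt{1+\eta}$, and divide that of $y$ by the same factor. The symmetric step is also allowed. Rescaling preserves inner products and needs no communication.

A rescaling changes $\operatorname{tr}(\Sigma+\Sigma')$ by
$$\eta a-\frac{\eta b}{1+\eta}\le-\frac\eta2(\eta a+\nu).$$
The new $x$ is isometric to $(x,\sqrt\eta\langle v,x\rangle)$. By Lemma 4.2, $\mathcal E(x)$ grows by at most $\Lambda\eta a+2\nu$. The old $y$ is isometric to the new $y$ with one coordinate appended, so $\mathcal E(y)$ does not grow. Hence $\Psi$ does not grow.

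There are finitely many splittings, since the supports are finite. Each rescaling lowers the trace by at least $\eta\nu/2$. So the process stops, and then (1) holds.

At a leaf, every unit vector satisfies $|a-b|\le2\eta a+\nu$. Applying this to an orthonormal eigenbasis of $\Sigma-\Sigma'$ gives $\|\Sigma-\Sigma'\|\le2\eta\|\Sigma\|+\nu\sqrt k$, which implies (2).

The trace bound in (3) holds because neither step raises the expected trace. By the chain rule, $H(R)$ is the expected sum of the terms $H(p)$ along the path to $R$. This is at most twice the initial potential, which Lemma 4.2 bounds by $C\Lambda\tau/\eta$. □

### 4.1. Proof of Theorem 4.1

Let $\delta=c\epsilon^4$, with $c$ small enough, and let $\rho'=\rho+\delta/g$. Apply Lemma 2.1 with $\beta=\delta/g$ and $k=O(g^2\log(g/\delta))$. Put
$$r=\delta^{-7}(\log k+\rho'^2g),\qquad\tau=\pi gr/\delta.$$
Scale the resulting vectors to have squared norm $\tau$. Then $a_{ij}\langle x_i,y_j\rangle\ge r/\delta$, except on a set of *bad* entries of measure at most $\rho'$.

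Apply Lemma 4.3 with $\eta=\delta^2/3$, and condition on a leaf $R$. Let $\rho_R$ be the conditional probability of a bad entry, and let $\sigma=\sigma_R=\|\Sigma_R\|$. Write
$$\langle x_i,y_j\rangle=\langle x,y\rangle=N+Z,\qquad Z=\langle x-\mathbb Ex,\ y-\mathbb Ey\rangle.$$
The term $N$ is a number known to Alice plus a number known to Bob. We show that its sign predicts $a_{ij}$.

*Case 1: $\sigma\le r$.* Here $\mathbb EZ^2=\operatorname{tr}(\Sigma_R\Sigma_R')\le\sigma(2\sigma+1)\le3r^2$. The prediction is right if the entry is not bad and $|Z|<r/\delta$. So it fails with probability at most $\rho_R+3\delta^2$.

*Case 2: $\sigma>r$.* Now Theorem 3.1 applies to the centred vectors. Only bad entries have $|N+Z|<r$, and therefore
$$\Pr(|N+\sigma\xi|<r)\le\rho_R+C\sqrt\delta\,r/\sigma.$$
On at least half of the interval $-r<v<r$ we have $(v-N)^2\le N^2+\sigma^2$. The left-hand side is thus at least $c(r/\sigma)\,\mathbb Ee^{-N^2/2\sigma^2}$, and we get
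$$\mathbb Ee^{-N^2/2\sigma^2}\le C\big(\sqrt\delta+\rho_R\sigma/r\big).$$
Define $T\ge1$ by $e^{-T^2/2}=\delta^{1/4}$. By Markov's inequality,
$$\Pr(|N|\le T\sigma)\le C\big(\delta^{1/4}+\delta^{-1/4}\rho_R\sigma/r\big).$$
Theorem 3.1, with no shift and the interval $(-T\sigma,T\sigma)$, gives
$$\Pr(|Z|\ge T\sigma)\le2\delta^{1/4}+C\sqrt\delta\,T\le C\delta^{1/4}.$$
Outside these two events, $N$ and $N+Z$ have the same sign.

In both cases the prediction fails with conditional probability at most
$$\rho_R+C\delta^{1/4}+C\min\{1,\ \delta^{-1/4}\rho_R\sigma_R/r\}.$$
We average this over $R$. Since $\Sigma_R\preceq C_0I$, we have $\mathbb E\sigma_R^2\le C_0\,\mathbb E\operatorname{tr}\Sigma_R\le Cgr/\delta$. By $\min\{1,u\}\le\sqrt u$ and Cauchy–Schwarz, the last term has expectation at most
$$C\delta^{-1/8}\Big(\frac{\rho'\,\mathbb E\sigma_R}{r}\Big)^{1/2}\le C\delta^{-1/8}\Big(\frac{\rho'^2g}{\delta r}\Big)^{1/4}\le C\delta.$$
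The total probability of failure is therefore at most $\rho+C\delta^{1/4}\le\rho+\epsilon/3$.

It remains to compute the prediction with few bits. By Markov's inequality, the leaves of probability less than $e^{-3H(R)/\epsilon}$ have total probability at most $\epsilon/3$. Delete them, and contract the nodes that are left with one child. At most $e^{3H(R)/\epsilon}$ leaves remain.

At each remaining leaf, the sign of $N$ is decided by comparing Alice's number with the negative of Bob's. Cut the line into $O(1/\epsilon)$ intervals, each of which is a single point or contains Alice's number with probability at most $\epsilon/3$. Alice names her interval, and Bob announces the answer. He is in doubt only if his value lies in the same interval and that interval is not a point. By independence, this has probability at most $\epsilon/3$.

The resulting protocol has error at most $\rho+\epsilon$ and $O(e^{3H(R)/\epsilon}/\epsilon)$ leaves. A protocol with $L$ leaves can be balanced to cost $O(\log L)$ [10, Lemma 2.8]. Finally,
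$$H(R)\le C\delta^{-2}\tau\log(k/\delta)\le\epsilon^{-O(1)}g\,(\log g+\rho^2g)\log g.\qquad\square$$

**Remark.** The theorem fails if only Alice may speak. The $2^d\times d$ matrix of all sign vectors has margin complexity at most $\sqrt d$, and its one-way complexity under the uniform distribution is $\Omega(d)$ [9].

## 5. Flipping is quadratically more expensive than erasing

**Proof of Theorem 5.1.** For odd $k$, the matrix $(\langle x,y\rangle)$ has non-zero integer entries and $\gamma_2$ at most $k$. Hence both measures are at most $k$.

Each value of $\langle x,y\rangle$ is taken on at most a $1/\sqrt k$ fraction of the entries, and the interval $(-r,r)$ contains at most $2r$ odd integers. With $r=\rho\sqrt k/2$, the matrix $(\langle x,y\rangle/r)$ therefore shows that $\mathrm{mc}_s(M_k,\rho n^2)\le2\sqrt k/\rho$.

For the lower bounds, take $\rho_0=\epsilon=\epsilon_0/2$ and let $\mu$ be uniform. Suppose that a sign matrix $A$ differs from $M_k$ in at most $\rho_0n^2$ entries, and let $g=\max\{2,\mathrm{mc}(A)\}$. Apply Theorem 4.1 to $A$, *with no exceptional entries*. The protocol costs $O(g\log^2g)$ and differs from $M_k$ in at most $\epsilon_0n^2$ entries. By Theorem 1.3, $g\log^2g\ge ck$, so $g\ge ck/\log^2k$.

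Finally, let $g=\max\{2,\mathrm{mc}_s(M_k,\rho n^2)\}$, and apply Theorem 4.1 to $M_k$ itself. Theorem 1.3 gives $g\log^2g+\rho^2g^2\log g\ge ck$. One of the two terms is at least $ck/2$, and $g\le k$. This yields the remaining bound. □

The upper bounds just proved, together with Theorem 1.3, show that both terms of Theorem 4.1 are needed up to logarithms. For the first take $k$ close to $g$, and for the second take $k$ close to $\rho^2g^2/4$.

The lower bound for $A$ used only the entries of Gap Hamming. Since discrepancy is at most $1/\mathrm{mc}$ [12, Theorem 3.1], we also obtain the following.

**Corollary 5.2.** *Every completion of Gap Hamming to a sign matrix has margin complexity $\Omega(k/\log^2k)$ and discrepancy $O(\log^2k/k)$.*

The partial matrix itself has margin complexity at most $\sqrt k/2$, and the completion $M_k$ has margin complexity at most $k$. So no completion improves on $M_k$ by more than a factor of $O(\log^2k)$.

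## 6. Discussion and open problems

One logarithm in Theorem 4.1 comes from the entropy bound in Lemma 4.2. The other comes from truncating the expansion in Lemma 3.4. We do not know whether either is necessary. In particular, is $\mathrm{mc}_r(M_k,\rho n^2)=\Theta(k)$ for small fixed $\rho$?

Our dependence on $1/\epsilon$ is polynomial, whereas that of Claim 1.2 is logarithmic. Can a nearly linear dependence on $\mathrm{mc}(A)$ be combined with a polylogarithmic dependence on $1/\epsilon$? This question, like our theorem, concerns product distributions. The proof uses independence throughout, and we make no claim for other distributions.

When $B$ has integer entries, the players' vectors can be taken from a lattice and its dual. Theorem 4.1 is then in the spirit of the reverse Minkowski theorem of Regev and Stephens-Davidowitz [15], which limits the number of short vectors in a lattice with no dense sublattice. Our argument needs only one empty interval among the inner products, and no group structure. It would be interesting to know which other facts about a lattice and its dual survive under this weaker hypothesis.
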